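# Ranking the alternatives in single representative min–max–min robust selection when the list length or the budget is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single representative min–max–min problem, a shortlist of $k$ out of $n$ candidates with non-negative interval costs is chosen. An adversary then raises the costs within a continuous uncertainty budget $\Gamma$, and the cheapest shortlisted candidate is paid. We ask how much is lost if the candidates must be ranked before $k$ or $\Gamma$ is known. If $\Gamma$ is known, an $O(n\log n)$ time algorithm finds a ranking whose first $k$ members are within a factor $3/2$ of an optimal shortlist for every $k$. No smaller factor holds for all instances. If it is only known that $\Gamma\ge1$, one ranking is within a factor $(1+o(1))\ln k/\ln\ln k$ for all such budgets, as $k\to\infty$. This is best possible, including the leading constant, even if $k$ is known.

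**Keywords:** Discrete optimization; Budgeted uncertainty; Selection problem; Min–max–min; Incremental optimization

## 1. Introduction

This note concerns the problem 1-Min-Max-Min of Brauner, Gurevsky and Kovalyov [4]. Each *representative* $i\in N=\{1,\dots,n\}$ has a cost in an interval $[c_i,c_i+d_i]$, where $c_i\ge0$ and $d_i>0$. For a budget $\Gamma>0$, the worst-case cost of a non-empty *shortlist* $S\subseteq N$ is

$$v_\Gamma(S)=\max\Big\{\min_{i\in S}\,(c_i+d_iz_i)\ \Big|\ z\in[0,1]^n,\ \sum_{i\in N}z_i\le\Gamma\Big\}.$$

The problem is to find $\Delta_\Gamma(k)=\min\{v_\Gamma(S)\mid 1\le|S|\le k\}$. It is solved in [4] in $O(n^2\log n)$ time for given $k$ and $\Gamma$.

In the application described in [4], the shortlist consists of logistics providers with whom preliminary agreements are signed. If the agreements are signed one after another, the negotiations may end at a moment that cannot be foreseen. The company then needs an order in which to approach the providers. Optimal shortlists do not supply such an order, because they need not be nested. The budget may also be unknown.

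A *ranking* is a permutation $\pi$ of $N$, and $S_k=\{\pi(1),\dots,\pi(k)\}$ denotes its prefix of length $k$. We study the following question.

**Problem Rank-1-Min-Max-Min:** *how small can the ratio $v_\Gamma(S_k)/\Delta_\Gamma(k)$ be kept by a ranking chosen without knowledge of $k$, or without knowledge of $k$ and $\Gamma$?*

In Section 3 we show that, for known $\Gamma$, the best ratio that can be guaranteed for all instances and all $k$ is exactly $3/2$. The ranking is found in $O(n\log n)$ time, without computing any optimal shortlist. In Section 4 we show that, for unknown $\Gamma\ge1$, the best guarantee is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$, whether or not $k$ is known. The assumption $\Gamma\ge1$ is the convention of [4]. It is a real restriction when the budget is unknown, and without it no guarantee depending only on $k$ exists. Running times count arithmetic operations and comparisons.

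## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim [2], and min–max–min robustness to Buchheim and Kurtz [5]. Their combination was studied by Chassein et al. [8], by Chassein and Goerigk [7] and, for a single representative, in [4]. Kurtz [11] gave approximation guarantees for a prescribed number of alternatives. In these works, $k$ and the uncertainty set are part of the input.

Nested solutions for all cardinalities are the subject of incremental optimization, where phases of geometrically growing length are a standard tool, see Lin et al. [12]. We use such phases too. The closest earlier result is that of Bernstein, Disser and Groß [1]. Call a set function $g$ *accountable* if every non-empty $S$ has an element $i$ with $g(S\setminus\{i\})\ge(1-1/|S|)g(S)$. Every monotone accountable function admits an ordering with ratio $(3+\sqrt5)/2\approx2.618$, see [1] and also [9].

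By Observation 1 below, this theorem applies to $1/v_\Gamma$, and it is the best earlier bound for our problem that we know. No theorem on this whole class can give $3/2$, since Disser et al. [9] proved a lower bound of $2.246$ for it. Smaller ratios are known for submodular functions, see Bienkowski et al. [3], but $1/v_\Gamma$ is not submodular.

For an uncertainty set of unknown size, Chassein and Goerigk [6] studied single solutions that perform well on average over the sizes. Tan and Gao [13] compute the optimal min–max–min value as a function of $\Gamma$, together with the budgets at which the optimal alternatives change. We look instead for one list that serves all budgets. Covering a parameter range by a sparse grid, as in Section 4, is a familiar idea in simultaneous optimization, see Goel and Meyerson [10]. We have not found either of our two questions in the literature.

## 3. Properties and $O(n\log n)$ time algorithm for an unknown list length

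Write $a^+=\max\{a,0\}$ and $D_{\min}=\min_{i\in N}(c_i+d_i)$. As in [4], we use the budget $f_i(\Delta)=(\Delta-c_i)^+/d_i$ needed to raise the cost of $i$ to $\Delta$. Since $c_i\ge0$,

$$f_i(\lambda\Delta)\ge\lambda f_i(\Delta)\qquad\text{for }\lambda\ge1.\tag{1}$$

The first lemma restates the description of the adversary given in [4].

**Lemma 1.** *We have $v_\Gamma(S)\le\Delta$ if and only if $\min_{i\in S}(c_i+d_i)\le\Delta$ or $\sum_{i\in S}f_i(\Delta)\ge\Gamma$. If $v_\Gamma(S)<D_{\min}$, then $\sum_{i\in S}f_i(v_\Gamma(S))=\Gamma$.*

**Proof.** If both conditions fail, then $z_i=f_i(\Delta)+\varepsilon$, $i\in S$, is feasible for small $\varepsilon>0$ and raises all costs in $S$ above $\Delta$. Conversely, let a feasible $z$ raise them above $\Delta$. Then $c_i+d_i>\Delta$ and $z_i\ge f_i(\Delta)$ for $i\in S$, and the latter inequality is strict whenever $f_i(\Delta)>0$. So both conditions fail. The last statement follows by continuity. □

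**Observation 1.** *The function $1/v_\Gamma$, with value $0$ on the empty set, is monotone and accountable.*

**Proof.** Monotonicity is clear. Let $|S|\ge2$ and $\Delta=v_\Gamma(S)$. If some $i\in S$ has $c_i+d_i\le\Delta$, delete any other member. Otherwise, delete a member with the least $f_i(\Delta)$. By Lemma 1 and (1), the remaining set has cost at most $\Delta|S|/(|S|-1)$. □

**Observation 2.** *For $\Gamma=1$ and the intervals $[3,4]$, $[0,6]$, $[0,6]$, $[0,6]$, every ranking has ratio at least $3/2$ for $k=1$ or for $k=3$.*

**Proof.** Here $\Delta_1(1)=4$ and $\Delta_1(3)=2$. If $\pi(1)\ne1$, then $v_1(S_1)=6$. If $\pi(1)=1$, the adversary raises the other two members of $S_3$ to the cost $3$, so $v_1(S_3)\ge3$. □

The next lemma lets us compare a shortlist with a single representative outside it.

**Lemma 2.** *Let $|S|=k<n$ and $\Delta^*=\Delta_\Gamma(k)<D_{\min}$. Let $e\notin S$ maximize $f_e(\Delta^*)$. Then*

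$$\sum_{i\in S}\max\{f_i(\Delta^*),f_e(\Delta^*)\}\ge\Gamma.$$

**Proof.** An optimal shortlist $S^*$ satisfies $\sum_{i\in S^*}f_i(\Delta^*)=\Gamma$ by Lemma 1. Match the members of $S^*\setminus S$ with distinct members of $S\setminus S^*$. □

For the rest of this section, fix $\Gamma$ and put $v=v_\Gamma$ and $\delta_i=\Gamma d_i$. For a position $j\ge2$, let $b(j)$ be the smallest of the numbers $3,6,12,24,\dots$ that is at least $j$. The positions with $b(j)=b$ form *block $b$*. Thus block $3$ is $\{2,3\}$, and block $b\ge6$ is $\{b/2+1,\dots,b\}$. Position $1$ and block $b$ will be filled according to the scores

$$\psi_i=\min\Big\{\tfrac32(c_i+d_i),\ \max\{\tfrac32c_i,\ c_i+\delta_i\}\Big\},\qquad \theta_i(b)=c_i+\max\{c_i,\ \delta_i/b\}.$$

The quantity $c_i+\delta_i/b$ is the cost of $i$ when it receives a share $1/b$ of the budget. The maximum with $c_i$ penalizes representatives with a high lower bound and a small deviation, which become useless in longer lists. Since $v(\{i\})=c_i+\min\{d_i,\delta_i\}$, we have

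$$v(\{i\})\le\psi_i\le\tfrac32\,v(\{i\}).\tag{2}$$

Define $h(\varphi)=\big(\min\{3/(2\varphi),\,3/\varphi-1\}\big)^+$. The first term gives the minimum for $\varphi\le3/2$, and the second for $\varphi\ge3/2$. For numbers $0\le\gamma<1$ and $\delta>0$, put

$$\varphi_b=\gamma+\max\{\gamma,\delta/b\},\qquad \eta_1=\Big(\frac{9}{2(\gamma+\delta)}-2\Big)^+,\qquad \eta_j=\frac{h(\varphi_{b(j)})}{b(j)}\quad(j\ge2).$$

**Lemma 3.** *Let $c_e=\gamma<1$ and $\delta_e\le\delta$. For a representative $i$, put $y=f_i(3/2)/\Gamma$.*

*(i) If $\psi_i\le\psi_e$ and $v(\{i\})>3/2$, then $\gamma+\delta>3/2$ and $y\ge\eta_1$.*

*(ii) If $j\ge2$ and $\theta_i(b(j))\le\theta_e(b(j))$, then $y\ge\eta_j$.*

**Proof.** For $\eta>0$, the inequality $y\ge\eta$ is equivalent to $c_i+\eta\delta_i\le3/2$.

(i) By (2), $3/2<\psi_i\le\max\{\frac32\gamma,\gamma+\delta\}$. Hence $\varphi:=\gamma+\delta>3/2$ and $\psi_i\le\varphi$. We may assume $\varphi<9/4$, so that $0<\eta_1<1$. Since $\frac32(c_i+d_i)>9/4$, we get $c_i\le\frac23\varphi$ and $c_i+\delta_i\le\varphi$. Therefore $c_i+\eta_1\delta_i\le(2+\eta_1)\varphi/3=3/2$.

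(ii) Let $b=b(j)$ and $H=h(\varphi_b)$. We have $c_i\le\varphi_b/2$ and $c_i+\delta_i/b\le\varphi_b$. If $H\ge1$, then $c_i+H\delta_i/b\le H\varphi_b=3/2$. If $0<H<1$, then $c_i+H\delta_i/b\le(1+H)\varphi_b/2=3/2$. □

The following inequality is the core of the analysis. It involves only the numbers $\eta_j$.

**Lemma 4.** *Let $k\ge3$ be an integer, $K\ge k$ a real number and $0\le\gamma<1$. Put $\delta=(1-\gamma)K$ and $M=3/(2K)$. If $\sum_{j=1}^k\eta_j<1$, then $\sum_{j=1}^k(M-\eta_j)^+\le1/2$.*

**Proof.** Put $x=1-\gamma$, so that $M=3x/(2\delta)$. Call $(M-\eta_j)^+$ the *loss* of position $j$. If $b\le K$, then $q=\delta/b\ge x$, and so $x(\gamma+q)\le q$. This gives

$$\frac{3}{2b(\gamma+\delta/b)}\ge M\qquad\text{for }b\le K.\tag{3}$$

We distinguish three cases, which cover all possibilities.

**Case 1: $\delta>\max\{3\gamma,\ 9/2-3\gamma\}$.** Call block $b$ *early* if $b\le K$ and $\delta/b>\gamma$, and *late* otherwise. Early blocks precede late ones, and block $3$ is early. Position $1$ also counts as early. Put $Q=3-\gamma=2+x$, and note that $\delta>Q$. Among the first $k$ positions, we show that the early ones lose at most $3x/(2Q)$ and the late ones at most $\gamma/Q$. These two bounds sum to $1/2$.

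*Early positions.* Consider an early block $b$ with $q=\delta/b\le Q/2$. The concave function $2q(Q-q)-3x(\gamma+q)$ equals $x$ at $q=x$ and $2\gamma^2$ at $q=Q/2$, so it is non-negative in between. Hence $3/\varphi_b-1=(Q-q)/(\gamma+q)\ge3x/(2q)=bM$. Together with (3), this shows that the block has no loss.

If no block has $\delta/b>Q/2$, the early loss is therefore at most $M<3x/(2Q)$. Otherwise, let $b$ be the last block with $q=\delta/b>Q/2$. This block is early, and $q\le Q$. The early loss is at most

$$\tfrac b2M+\tfrac b2(M-\eta_b)^+.$$

This also holds for $b=3$, since no position loses more than $M$. If $\eta_b\ge M$, the bound equals $3x/(4q)<3x/(2Q)$. If $\eta_b<M$, then $b\eta_b=(Q-q)/(\gamma+q)$ by (3), and the bound equals

$$\frac{3x}{2q}-\frac{Q-q}{2(\gamma+q)}=\frac{3x}{2Q}-\frac{(Q-q)\,\gamma\,(2q-3x)}{2qQ(\gamma+q)}.$$

This is at most $3x/(2Q)$, because $2q>Q\ge3x$.

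*Late positions, $\gamma\le3/4$.* A late block $b$ has $\varphi_b\le\max\{1,2\gamma\}\le3/2$, so its positions satisfy $\eta_j/M=K/(b\varphi_b)$. Let $b$ be the block containing $k$. We may assume that it is late. Put $\sigma=K/b>1/2$. At most $K-b/2$ of its positions count, so they lose at most

$$\tfrac32\Big(1-\frac1{2\sigma}\Big)\Big(1-\frac{\sigma}{\varphi_b}\Big)^+.\tag{4}$$

Suppose first that $\delta/b>\gamma$. Then $\sigma<1$, all preceding blocks are early, and $\varphi_b=\gamma+x\sigma\ge\sigma$. So (4) is at most

$$\tfrac{3\gamma}4(2-1/\sigma)(1/\sigma-1)\le3\gamma/16\le\gamma/Q.$$

Suppose next that $\delta/b\le\gamma$. Then $\gamma\ge x\sigma>x/2$, so $\gamma>1/3$ and $3\gamma/8\le\gamma/Q$. Every late block $b'\le b$ has $\varphi_{b'}=2\gamma$. If $b'\le b/4$, it has no loss, since $K/b'>2$. If block $b/2$ has no late loss either, the inequality of arithmetic and geometric means bounds (4) by

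$$\tfrac32\Big(1-\frac1{2\sqrt\gamma}\Big)^2\le\frac{3\gamma}8.$$

Otherwise $\sigma<\gamma$, and block $b/2$ loses $\frac{3}{8\sigma}(1-\sigma/\gamma)$. Adding this to (4) gives

$$\tfrac32\Big(1-\frac\sigma{2\gamma}-\frac1{4\sigma}\Big)\le\tfrac32\Big(1-\frac1{\sqrt{2\gamma}}\Big)\le\frac{3\gamma}8.$$

The last step holds because $\gamma/4+1/\sqrt{2\gamma}$ decreases on $(0,3/4]$ and exceeds $1$ at $\gamma=3/4$.

*Late positions, $\gamma>3/4$.* Now block $b$ is late exactly when $\delta/b\le\gamma$. Its positions then have $\eta_j=F/b$, where

$$F=\frac3{2\gamma}-1\in(\tfrac12,1).\tag{5}$$

Let $C\ge6$ be the first late block, and assume $k>C/2$, since otherwise there is nothing to prove. Put

$$t=\gamma C/\delta\in[1,2),\qquad a=4-2/F\in(0,2),\qquad r=\sum_{C/2<j\le k}2/b(j).$$

Thus $r$ is the number of late blocks used, the last one counted fractionally.

We have $h(\varphi_{C/2})=3t/(\gamma(t+2))-1$. This expression is concave in $t$, positive at $t=1$ and equal to $F$ at $t=2$. So it is at least $(t-1)F$, and block $C/2$ contributes at least $(t-1)F/2$ to $\sum_j\eta_j$. The late positions contribute $rF/2$. The hypothesis of the lemma gives $r<5-a-t<4$. Consequently,

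$$\kappa:=\frac{MC}F=\frac{at}4<\min\Big\{1,\ \frac{(5-r)^2}{16}\Big\}.$$

A complete block $2^iC$ loses $\frac F2(2^i\kappa-1)^+$. Write $r=i+w$ with an integer $i$ and $0<w\le1$. In units of $F/2$, the late loss is $0$ for $i=0$, and otherwise it is at most

$$\begin{aligned}
i=1:&\quad w\big((4-w)^2/8-1\big)\le w(1-7w/8)\le2/7,\\
i=2:&\quad 1/8+w\big((3-w)^2/4-1\big)\le1/8+\tfrac54w(1-w)\le7/16,\\
i=3:&\quad w\big((2-w)^2/2-1\big)^+\le w(1-w)\le1/4.
\end{aligned}$$

So the late loss is below $7/32<1/3<\gamma/Q$.

**Case 2: $\gamma\le3/4$ and $\delta\le9/2-3\gamma$.** Here $\varphi_6\le\varphi_3\le3/2$. Hence $\eta_2=\eta_3=1/(2\varphi_3)\ge1/3$ and $\eta_4=\eta_5=1/(4\varphi_6)\ge1/6$, which forces $k\le4$.

Positions $2$ and $3$ have no loss. Indeed, if they had, then (3) would give $\varphi_3=2\gamma$ and $M>1/(4\gamma)$. This means $\gamma+\delta<\gamma(7-6\gamma)$, and it leads to the contradiction

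$$\eta_1+\eta_2+\eta_3\ge\frac9{2\gamma(7-6\gamma)}-2+\frac1{2\gamma}=1+\frac{(6\gamma-4)^2}{2\gamma(7-6\gamma)}\ge1.$$

For $k=3$, the total loss is thus at most $M\le1/2$.

Let $k=4$, so that $M\le3/8$, and suppose that the loss exceeds $1/2$. Then $2M-\eta_1-\eta_4>1/2$, which implies $\eta_4<1/4$ and $M>1/3$. So $\varphi_6>1$ and $\delta<9x/2$. It follows that $\varphi_6=2\gamma>1$, $\eta_4=1/(8\gamma)$ and $\gamma+\delta/3<5/4$. If $\gamma\le5/8$, then $\eta_2+\eta_3+\eta_4\ge\frac25+\frac25+\frac15$, which is impossible. Hence $\gamma>5/8$ and $x<3/8$.

Since $\eta_1<1$, we have $\delta>3/2-\gamma\ge\gamma$. For fixed $\gamma$, the function $3x/\delta-9/(2(\gamma+\delta))$ increases on $\delta\ge\gamma$, because $(\gamma+\delta)^2/\delta^2\le4<3/(2x)$. So $2M-\eta_1$ is largest at $\delta=9/4-\gamma$, where $\eta_1$ reaches zero. This gives the contradiction

$$2M-\eta_1-\eta_4\le\frac{12(1-\gamma)}{9-4\gamma}-\frac1{8\gamma}=\frac12-\frac{80\gamma^2-64\gamma+9}{8\gamma(9-4\gamma)}<\frac12.$$

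**Case 3: $\gamma>3/4$ and $\delta\le3\gamma$.** Now $\eta_j=F/b(j)$ for all $j\ge2$, with $F$ as in (5). Put $\mu=\sum_{j=2}^k1/b(j)$ and $u=1/F$. The hypothesis reads $\eta_1<1-F\mu$. It gives $\max\{1,\mu\}<u<2$ and $\gamma+\delta>9/(2(3-F\mu))$. Substituting $\gamma=3/(2+2F)$ and then maximizing over $u\ge\mu$, we obtain

$$\frac MF<\frac{(2-u)(3u-\mu)}{2(3+\mu)}\le B:=\begin{cases}\dfrac{(6-\mu)^2}{24(3+\mu)},&\mu\le6/5,\\[2mm]\dfrac{\mu(2-\mu)}{3+\mu},&\mu>6/5.\end{cases}$$

The total loss is therefore at most

$$\Lambda=\frac{B+\sum_{j=2}^k\big(B-1/b(j)\big)^+}{\max\{1,\mu\}},$$

which depends on $k$ only. For $k\le11$ the values are as follows.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $\mu$ | 2/3 | 5/6 | 1 | 7/6 | 5/4 | 4/3 | 17/12 | 3/2 | 19/12 |
| $B$ | 32/99 | 961/3312 | 25/96 | 841/3600 | 15/68 | 8/39 | 119/636 | 1/6 | 19/132 |
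| $\Lambda<$ | 0.33 | 0.42 | 0.45 | 0.38 | 0.42 | 0.43 | 0.40 | 0.34 | 0.29 |

For $k\ge12$, the inequality $\mu<2$ gives $k\le19$ and $\mu=(k+28)/24$. Then $B<1/6$, so positions $2,\dots,6$ contribute nothing to $\Lambda$. Hence

$$\Lambda\le\frac{(k-5)B}{\mu}=\frac{(k-5)(20-k)}{k+100}\le\frac{56}{112}=\frac12.\qquad\square$$

We can now state the algorithm. Ties are broken arbitrarily.

**Algorithm A.**

**Step 1** Put a representative with the least $\psi_i$ in position $1$.

**Step 2** For $b=3,6,12,\dots$, fill block $b$ with the unranked representatives having the least scores $\theta_i(b)$, in non-decreasing order of these scores. Stop when all representatives are ranked.

There are $O(\log n)$ blocks. The members of each block are found by linear-time selection and then sorted, so the algorithm takes $O(n\log n)$ time.

**Theorem 1.** *For every instance and every given $\Gamma>0$, the ranking of Algorithm A satisfies $v_\Gamma(S_k)\le\frac32\Delta_\Gamma(k)$ for all $k\in N$. The constant $3/2$ cannot be reduced, even for $n=4$ and $\Gamma=1$.*

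**Proof.** The second statement is Observation 2. For the first, fix $k$ and scale the costs so that $\Delta_\Gamma(k)=1$, which does not affect the ranking. Suppose that $v(S_k)>3/2$. Then $k<n$. Put $y_j=f_{\pi(j)}(3/2)/\Gamma$ and $z_i=f_i(1)/\Gamma$. By Lemma 1 and (1),

$$\sum_{j=1}^ky_j<1,\qquad y_j\ge\tfrac32z_{\pi(j)}.\tag{6}$$

For every $i\in N$, (2) gives $3/2<v(\{\pi(1)\})\le\psi_{\pi(1)}\le\psi_i\le\frac32v(\{i\})$. So every singleton costs more than $1$. Hence $k\ge2$ and $D_{\min}>1$.

Let $e$ be any representative with $c_e<1$. Lemma 3(i) applies to $\pi(1)$ and $e$. If $e\notin S_k$, then Lemma 3(ii) applies to $\pi(j)$ and $e$ for all $2\le j\le k$.

*The case $k\ge3$.* Let $e\notin S_k$ maximize $z_e$, and put $m=z_e$. Lemma 2 gives

$$\sum_{j=1}^k\max\{z_{\pi(j)},m\}\ge1.\tag{7}$$

By (6) and (7), $m>0$. Thus $\gamma:=c_e<1$ and $\delta_e=(1-\gamma)/m$. Put $K=\max\{k,1/m\}$, $\delta=(1-\gamma)K\ge\delta_e$ and $M=3/(2K)$. Lemma 3 gives $y_j\ge\eta_j$ for all $j\le k$, so Lemma 4 applies. We obtain

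$$\sum_{j=1}^k\max\{y_j,M\}\le\sum_{j=1}^ky_j+\sum_{j=1}^k(M-\eta_j)^+<\frac32.$$

If $K=k$, the left-hand side is at least $kM=3/2$. If $K=1/m$, then $M=\frac32m$, and the left-hand side is at least $3/2$ by (6) and (7). Both are contradictions.

*The case $k=2$.* Let $\{e,e'\}$ be optimal, with $z_e\ge z_{e'}$. By Lemma 1, $z_e+z_{e'}=1$. Apply Lemma 3(i) with $\gamma=c_e$ and $\delta=2(1-\gamma)$. It gives $\gamma<1/2$ and $y_1\ge9/(4-2\gamma)-2\ge1/4$. We show that $y_1+y_2\ge1$, which contradicts (6).

If $e=\pi(2)$, then $y_2\ge3/4$.

If $e\notin S_2$, then $\varphi_3=\max\{2\gamma,(2+\gamma)/3\}\le1$ and $y_2\ge1/(2\varphi_3)\ge1/2$. For $\gamma\ge1/5$, we also have $y_1\ge1/2$. For $\gamma<1/5$, we have

$$y_1+y_2\ge\frac9{4-2\gamma}+\frac3{4+2\gamma}-2\ge1,$$

because the middle expression equals $1$ at $\gamma=0$ and increases.

If $e=\pi(1)$, then (6) gives $y_1\ge3/4$, $z_{e'}>1/3$ and $e'\ne\pi(2)$. Apply Lemma 3 to $e'$, now with $\gamma=c_{e'}$ and $\delta=3(1-\gamma)$. Part (i) gives $\gamma<3/4$, so $\varphi_3=\max\{1,2\gamma\}<3/2$. Part (ii) gives $y_2\ge1/3$. □

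## 4. Algorithm and lower bound for an unknown budget

We first show that no constant ratio is possible, even if $k$ is known.

**Lemma 5.** *Let $J\ge1$, $\beta\ge2$ and $k\ge(\beta^2J)^J$ be integers. There is an instance with $n=Jk$ in which every shortlist $S$ with $|S|\le k$ satisfies*

$$v_\Gamma(S)>J\,\frac{\beta-1}{\beta+1}\,\Delta_\Gamma(k)$$

*for some integer $\Gamma$ with $1\le\Gamma<k$.*

**Proof.** Put $L=\beta J$. For $g=0,\dots,J-1$, create a group of $k$ representatives with lower bound $L^g$ and deviation $k\beta^{1-g}$, and let $\Gamma_g=(\beta L)^g<k$. If all of group $g$ is shortlisted, one of its members receives at most $\Gamma_g/k$ of the budget $\Gamma_g$. Hence $\Delta_{\Gamma_g}(k)\le(\beta+1)L^g$.

Let $S$ contain $n_g$ members of group $g$, and put $W_g=\sum_{p\le g}n_p\beta^{p-g}$. Since $\sum_gW_g<k\beta/(\beta-1)$, some $g$ has $W_g<k\beta/((\beta-1)J)$. Put $T=(\beta-1)JL^g<L^{g+1}$. The groups after $g$ have $f_i(T)=0$, so

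$$\sum_{i\in S}f_i(T)\le\frac{T\beta^{g-1}W_g}{k}<\Gamma_g.$$

Every deviation is at least $k\beta^{2-J}\ge L^J>T$. Lemma 1 now gives $v_{\Gamma_g}(S)>T$. □

The matching algorithm interleaves several rules. *Rule $p$* chooses an unranked representative with the least value of $c_i+d_i/p!$. *Stage $s\ge1$* consists of the positions $s!+1,\dots,(s+1)!$.

**Algorithm B.**

**Step 1** Fill position $1$ by rule $1$.

**Step 2** For $s=1,2,\dots$, fill the positions of stage $s$ by applying rules $1,2,\dots,s+2$ cyclically. Stop when all representatives are ranked.

Only $O(\log n)$ rules are used, and it suffices to sort the representatives once for each of them. The running time is $O(n\log^2n)$.

**Lemma 6.** *Let $s\ge6$, $s!<k\le(s+1)!$ and $k\le n$. The ranking of Algorithm B satisfies $v_\Gamma(S_k)\le(s+4)\Delta_\Gamma(k)$ for every $\Gamma\ge1$.*

**Proof.** Put $\Delta^*=\Delta_\Gamma(k)$. Step 1 ensures $v_\Gamma(S_k)\le D_{\min}$, so we may assume $\Delta^*<D_{\min}$ and $k<n$. Put $z_i=f_i(\Delta^*)<1$. Let $e\notin S_k$ maximize $z_e$, and put $m=z_e$. By Lemma 2,

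$$\sum_{i\in S_k}(z_i-m)^++km\ge\Gamma.\tag{8}$$

If $m\le1/(2k)$, then $\sum_{i\in S_k}z_i\ge\Gamma-1/2\ge\Gamma/2$. Lemma 1 and (1) then give $v_\Gamma(S_k)\le2\Delta^*$.

Otherwise $m>1/(s+2)!$, so there is $p\le s+1$ with $1/(p+1)!<m\le1/p!$. Let $P$ be the set of members of $S_k$ chosen by rule $p$. This rule is used in stages $s-1$ and $s$, so

$$|P|\ge\frac{k-(s-1)!}{s+2}-2\ge\frac{k(s-1)}{s(s+2)}-2\ge\frac k{s+4}.$$

The last inequality is equivalent to $k(s-4)\ge2s(s+2)(s+4)$, which holds for $k>s!$ and $s\ge6$.

Since $c_e+d_em=\Delta^*$, every $i\in P$ satisfies

$$c_i+d_i/p!\le c_e+d_e/p!\le T:=\frac{\Delta^*}{m\,p!}<(p+1)\Delta^*.$$

Thus $f_i(T)\ge1/p!$. With $\lambda=s+4$, inequality (1) gives $f_i(\lambda\Delta^*)\ge\lambda m$ for $i\in P$. It also gives $f_i(\lambda\Delta^*)\ge\lambda z_i$ for all $i$. Using (8), we conclude that

$$\sum_{i\in S_k}f_i(\lambda\Delta^*)\ge\lambda\Big(\sum_{i\in S_k}(z_i-m)^++|P|m\Big)\ge\lambda\frac{|P|}k\Gamma\ge\Gamma.$$

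Lemma 1 completes the proof. □

**Theorem 2.** *As $k\to\infty$, the ranking of Algorithm B satisfies*

$$v_\Gamma(S_k)\le(1+o(1))\frac{\ln k}{\ln\ln k}\,\Delta_\Gamma(k)$$

*uniformly over all instances with $n\ge k$ and all $\Gamma\ge1$. Conversely, there are instances in which every shortlist of at most $k$ representatives has ratio at least $(1-o(1))\ln k/\ln\ln k$ for some $\Gamma\in[1,k)$.*

**Proof.** The inequalities $s!<k\le(s+1)!$ imply $s=(1+o(1))\ln k/\ln\ln k$, so Lemma 6 gives the upper bound. For the lower bound, take $\beta=\lceil\ln\ln k\rceil$ and $J=\lfloor\ln k/(\ln\ln k+2\ln\beta)\rfloor$. For large $k$ we have $J\le\ln k$, hence $(\beta^2J)^J\le k$, and Lemma 5 applies. □

**Comment 1.** *A positive lower bound on the budget is necessary. In the proof of Lemma 5, multiply all deviations by a large number and divide all budgets by the same number. The deviations then exceed $T$ without any assumption on $k$, and the cost estimates are unchanged. So $J$ can be arbitrary. If all $\Gamma>0$ are allowed, no finite ratio can be guaranteed for any fixed $k$.*

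## 5. Conclusion

We have determined the worst-case cost of not knowing each of the two parameters of 1-Min-Max-Min. With a known budget, an unknown list length costs a factor of exactly $3/2$, compared with the bound $2.618$ that follows from the general theory of incremental maximization. An unknown budget $\Gamma\ge1$ costs a factor $(1+o(1))\ln k/\ln\ln k$, and this leading term is the same whether or not the list length is known. Both guarantees are attained by sorting the representatives according to a few explicit scores.

Our lower bound of $3/2$ uses the lengths $k=1$ and $k=3$ and the budget $\Gamma=1$. We do not know the best constant when only long prefixes matter or when the budget is large. The best constant for randomized rankings, and for alternatives that consist of $p\ge2$ representatives, also remains open.

## References

[1] A. Bernstein, Y. Disser, M. Groß, General bounds for incremental maximization, arXiv:1705.10253, 2017.

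[2] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003) 49–71.

[3] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz, Incremental submodular maximization: better than greedy, arXiv:2606.28558, 2026.

[4] N. Brauner, E. Gurevsky, M.Y. Kovalyov, A single representative min–max–min robust selection problem with alternatives and budgeted uncertainty, Discrete Appl. Math. 349 (2024) 106–112.

[5] C. Buchheim, J. Kurtz, Min–max–min robust combinatorial optimization, Math. Program. 163 (2017) 1–23.

[6] A. Chassein, M. Goerigk, Compromise solutions for robust combinatorial optimization with variable-sized uncertainty, arXiv:1610.05127, 2016.

[7] A. Chassein, M. Goerigk, On the complexity of min–max–min robustness with two alternatives and budgeted uncertainty, Discrete Appl. Math. 296 (2021) 141–163.

[8] A. Chassein, M. Goerigk, J. Kurtz, M. Poss, Faster algorithms for min–max–min robustness for combinatorial problems with budgeted uncertainty, European J. Oper. Res. 279 (2019) 308–319.

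[9] Y. Disser, M. Klimm, K. Schewior, D. Weckbecker, Incremental maximization via continuization, arXiv:2305.01310, 2023.

[10] A. Goel, A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006) 301–323.

[11] J. Kurtz, Approximation algorithms for min-max-min robust optimization and K-adaptability under objective uncertainty, arXiv:2106.03107, 2021.

[12] G. Lin, C. Nagarajan, R. Rajaraman, D.P. Williamson, A general approach for incremental approximation and hierarchical clustering, SIAM J. Comput. 39 (2010) 3633–3669.

[13] X. Tan, C. Gao, Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty, arXiv:2612.32152, 2026.
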